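# Quasi-Newton methods can stall at the zero level of the generalized least $p$th objective

Claude

*Autonomous unpublished manuscript*

The generalized least $p$th objective of Charalambous and Bandler is differentiable except at certain points of its zero level. We ask whether a quasi-Newton method always crosses that level when the specifications can be satisfied. It does not. We construct fourteen linear functions of three variables, thirteen of which vanish at one non-optimal point. For all sufficiently large $p$ and an open set of starting data, BFGS with exact or sufficiently accurate line searches converges to that point. With exact line searches the same holds for DFP, and no such failure is possible for linear functions of two variables. We also obtain a strongly convex function with just one non-smooth point on which these methods fail from an open set.

## 1. Introduction

Charalambous and Bandler (1976) solve minimax problems by minimizing a sequence of least $p$th objectives with the quasi-Newton subroutine of Fletcher (1970). The sign of the first optimum is meant to show whether the design specifications can be satisfied. If they can, and the starting point violates them, the subroutine must cross the zero level of the objective. This level contains all the points of non-differentiability. The convergence proofs of that paper assume that each minimization succeeds, and so do not examine the crossing.

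Several results bear on the question. Powell (1976) proved that BFGS with Wolfe line searches converges for smooth convex functions with bounded level sets. Guo and Lewis (2018) extended this to certain convex functions which are non-smooth only at the minimizer. For two linear pieces, Lewis and Zhang (2015) and Xie and Wächter (2017) excluded stalling at a non-stationary point. Lewis and Overton (2013) conjectured that BFGS with their inexact line search finds stationary points of Lipschitz semi-algebraic functions from almost all starting data.

In the other direction, steepest descent can stall on a convex function (Wolfe 1975), and limited-memory BFGS can fail (Asl and Overton 2021). An exact line search can break down by landing on a kink (see Yu *et al.* 2010). Powell (1984), Dai (2002) and Mascarenhas (2004) gave smooth non-convex counterexamples, and we borrow from them the idea of a symmetric cycle of iterates. The closest recent work is that of Xie (2026), on both convergence and failure of BFGS with weak Wolfe steps for non-smooth convex functions. We have not compared its constructions with ours in detail, and claim no priority for the bare possibility of failure on a convex function.

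In this paper failure is shown to occur for the least $p$th objective itself, with linear data and large $p$. The objective is differentiable along every search line, and the line searches may be exact. Moreover, the cycle responsible is *attracting*, so the failure has positive probability under any starting distribution with a positive density. In particular, the analogue of the Lewis–Overton conjecture for exact line searches is false, even for strongly convex functions.

## 2. The problem

Consider functions $f_1,\dots,f_m$ of $\phi\in\mathbb R^k$, and let $M_f=\max_i f_i$. The specifications are $f_i\le0$.

### 2.1. Assumptions

(*a*) The $f_i$ are linear, constant terms being allowed.

(*b*) The sets $\{\phi\mid M_f(\phi)\le\text{constant}\}$ are bounded.

(*c*) The specifications can be satisfied strictly, that is, $\min M_f<0$.

### 2.2. Definitions

Write $t^+=\max(t,0)$ and let $1<p<\infty$. If $M_f>0$ at the starting point, the first objective of Charalambous and Bandler is

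$$U=\begin{cases}\big(\sum_i (f_i^+)^p\big)^{1/p}, & M_f\ge0,\\[2pt] -\big(\sum_i(-f_i)^{-p}\big)^{-1/p}, & M_f<0.\end{cases}\tag{1}$$

The function $U^+$ is convex, and $U$ is differentiable wherever it is positive.

A *run* starts from a point $\phi^0$ and a positive definite matrix $B_0$. With $g_n=\nabla U(\phi^n)$, it takes steps $s_n=\phi^{n+1}-\phi^n$ which are positive multiples of $-B_n^{-1}g_n$. The line search has *tolerance* $c\in[0,1)$ if

$$|g_{n+1}\cdot s_n|\le c\,|g_n\cdot s_n|,\tag{2}$$

and is *exact* if $c=0$. With $y_n=g_{n+1}-g_n$, the BFGS update is

$$B_{n+1}=C_n+\frac{y_ny_n^T}{y_n\cdot s_n},\qquad C_n=B_n-\frac{g_ng_n^T}{g_n^TB_n^{-1}g_n}.\tag{3}$$

A run *stalls* if it is infinite, has $U>0$ at every iterate, and converges to a point where $U=0$. Under (*a*) and (*c*), such a point is not a local minimum.

## 3. The new results

### 3.1. Three variables

**Theorem 3.1.** *There exist fourteen functions on $\mathbb R^3$ satisfying (a)–(c), numbers $p_0$ and $c>0$, and a non-empty open set $\Omega$ of pairs $(\phi^0,B_0)$ with the following property. For every $p\ge p_0$, every BFGS run from $\Omega$ with tolerance $c$ stalls. Its iterates tend to zero geometrically, its gradients stay bounded away from zero, and*

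$$U(\phi^{n+1})\le U(\phi^n)+\tfrac12\,g_n\cdot s_n.\tag{4}$$

*With exact line searches the same holds for DFP and for any sequence of Broyden updates between BFGS and DFP. The set $\Omega$ can be taken to contain a pair with $B_0=I$.*

### 3.2. Two variables

**Theorem 3.2.** *Let $k=2$ and assume (a)–(c). For every $p>1$, no run of these methods with exact line searches stalls.*

### 3.3. Comments

If the limit of a stalled run is accepted as the first optimum, both algorithms of Charalambous and Bandler set their second level equal to the first and stop. They report that the specifications are only just met, although the minimax value is negative. Taking the first level slightly above $M_f(\phi^0)$ avoids the crossing, since a descent method then stays on the smooth negative branch.

By (4), the failure is not due to insufficient decrease. The exact steps satisfy the Wolfe conditions for all the usual constants.

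Theorem 3.1 has three restrictions. The constants $p_0$ and $c$ are not computed, and small values such as $p=2$ are not covered. The limit is a degenerate corner, at which thirteen functions vanish. Finally, although Fletcher's updates are covered, his inexact step rule is not, nor is that of Lewis and Overton.

### 3.4. Construction of an attracting cycle

**Lemma 3.1.** *In $\mathbb R^3$, let $C$ be formed from $(B,g)$ as in (3), and let $s$ be a positive multiple of $-B^{-1}g$. Suppose $g'\ne0$ and $g'\cdot s=0$. Put*

$$y'=g'-g,\qquad \Delta'=-g\cdot s,\qquad B'=C+y'y'^T/\Delta',$$

*and form $C'$ from $(B',g')$. Then $C'-y'y'^T/\Delta'$ is positive semi-definite of rank one.*

*More precisely, suppose $C=yy^T/\Delta+zz^T/D$ and $g'=\alpha y+\beta z$ with $\beta\neq0$. Then, with $R=\alpha/\beta$,*

$$C'=\frac{y'y'^T}{\Delta'}+\frac{z'z'^T}{D'},\qquad z'=y-R\frac{\Delta}{D}z,\qquad D'=\Delta\Big(1+R^2\frac\Delta D\Big).\tag{5}$$

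*Proof.* The matrix $C$ is positive semi-definite with kernel spanned by $s$. It therefore has a representation of the stated form, with $y,z$ spanning $s^\perp$. Exchanging them if necessary gives $\beta\ne0$.

Since $y'\cdot s=\Delta'>0$, the vectors $y,z,y'$ form a basis, and $g'^TB'^{-1}g'=\alpha^2\Delta+\beta^2D$. Subtracting $g'g'^T/(\alpha^2\Delta+\beta^2D)$ from $B'$ gives (5). ∎

Let $S(x_1,x_2,x_3)=(x_3,x_1,x_2)$ and $\mathbf 1=(1,1,1)$. For small $\delta>0$ define sequences of period six by

$$v_0=(1,0,0),\quad v_1=(2-14\delta,\ 0,\ -2+22\delta),\quad v_{n+2}=Sv_n,\quad w_n=v_n-v_{n-1}.$$

Any three consecutive $w_n$ form a basis, since their determinants at $\delta=0$ are $-4$ and $2$. With the constants of Table 1,

$$v_{n+1}=(A_n+O(\delta))\,w_n+(Q_n+O(\delta))\,w_{n-1}+\delta(\kappa_n+O(\delta))\,w_{n-2}.\tag{6}$$

| $n$ | $A_n$ | $Q_n$ | $\kappa_n$ | $\lambda_n$ | $\nu_n$ |
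|---|---|---|---|---|---|
| even | $2$ | $2$ | $4$ | $20$ | $80$ |
| odd | $-1/2$ | $1/2$ | $-10$ | $3/2$ | $-18$ |

Table 1. Constants of the construction. Note that $Q_nQ_{n-1}=1$.

The values of $A_n$ and $Q_n$ are checked by putting $\delta=0$. To check $\kappa_n$, let $N_n$ have scalar product one with each of $v_n,v_{n-1},v_{n-2}$. Then

$$N_2=(1,1,b),\qquad N_3=(b,\,1,\,-5\delta+O(\delta^2)),\qquad b=\frac{1-14\delta}{2-22\delta}.$$

The coefficient of $w_{n-2}$ in (6) is $N_n\cdot v_{n+1}/N_n\cdot w_{n-2}$. This equals $8\delta/(2+O(\delta))$ for $n=2$, and $(-5\delta+O(\delta^2))/(\frac12+O(\delta))$ for $n=3$. We also record that, at $\delta=0$,

$$N_2\cdot(v_3,v_4,v_5)=(0,\tfrac12,-1),\qquad N_3\cdot(v_4,v_5,v_6)=(0,-2,\tfrac12).\tag{7}$$

Define vectors, planes and lines by

$$t_n=w_n-\delta\lambda_nw_{n-1}-\delta^2\nu_nw_{n-2},\qquad \Pi_n=t_n^\perp,\qquad \ell_n=v_n+\mathbb R\,t_n .$$

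A *state* at index $n$ is a triple $(x,g,B)$ with $B$ positive definite and with positive *scale* $F=w_{n-2}\cdot x$. Its *normalization* is $(x/F,g,FB)$. The *model step* from $(x,g,B)$ is as follows.

1. Move along $-B^{-1}g$ to the point $x'=x+s$ of $\Pi_{n+1}$.
2. Take the vector $g'\in\ell_{n+1}$ with $g'\cdot s=0$.
3. Update $B$ by (3).

The step commutes with changes of scale, so it acts on normalized states. It describes an exact line search which ends on a sharp ridge lying in $\Pi_{n+1}$.

**Lemma 3.2.** *For all sufficiently small $\delta>0$, the model has an asymptotically stable orbit of normalized states $\sigma_n=(x_n^*,g_n^*,B_n^*)$ of period six. It satisfies $x_n^*\in\Pi_n$, $g_n^*=v_n+O(\delta^2)\in\ell_n$ and $g_{n+2}^*=Sg_n^*$, and:*

(i) *$g_n^*\cdot x_n^*>0$, and $g_n^*\cdot x_n^*>g_j^*\cdot x_n^*$ for $j\not\equiv n\pmod 6$;*

(ii) *$\mathbf 1\cdot g_n^*>0$;*

(iii) *each step has $t_{n+1}\cdot s\ne0$ and multiplies the scale by a factor in $(0,\frac12)$;*

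(iv) *each step has $g_{n+1}^*\cdot x'<g_n^*\cdot x_n^*+\frac12g_n^*\cdot s$.*

*Proof.* **Scaled variables.** Consider normalized states described by seven numbers $(X,\mu,\bar\mu,\theta,\zeta,E,G)$, with $E,G>0$ and $X>\theta$, through

$$\begin{aligned}
&(w_n\cdot x,\ w_{n-1}\cdot x,\ w_{n-2}\cdot x)=(\delta^2(\lambda_nX+\nu_n),\ \delta X,\ 1),\\
&g=v_n+\delta\mu t_n,\qquad y=w_n+\delta\mu t_n-\delta\bar\mu t_{n-1},\\
&z=w_{n-1}-\delta\theta w_{n-2}+\delta\zeta w_n,\\
&C=\frac{yy^T}{\Delta}+\frac{zz^T}D,\qquad \Delta=\frac1{\delta G},\qquad \frac\Delta D=\delta E .
\end{aligned}\tag{8}$$

Thus $x\in\Pi_n$, $g\in\ell_n$ and $g-y\in\ell_{n-1}$. The model step depends on $B$ only through $C$. In computing it, $O(\delta^j)$ denotes $\delta^j$ times a function analytic in the seven variables and in $\delta$ near zero.

Let $u$ span the kernel of $C$, with $w_{n-2}\cdot u=1$. The equations $z\cdot u=y\cdot u=0$ give

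$$w_{n-1}\cdot u=\delta\theta+O(\delta^2),\qquad w_n\cdot u=\delta^2\bar\mu(\theta-\lambda_{n-1})+O(\delta^3).$$

From (6),

$$\begin{aligned}
g\cdot u&=Q_{n-1}+O(\delta),\\
v_{n+1}\cdot u&=\delta(Q_n\theta+\kappa_n)+O(\delta^2),\\
t_{n+1}\cdot u&=-Q_{n-1}+O(\delta).
\end{aligned}\tag{9}$$

The search direction is therefore $-u$. Since $x-u=O(\delta)$, the new point is $x'=x-(1+O(\delta))u$. Hence

$$\begin{aligned}
F'&=w_{n-1}\cdot x'=\delta(X-\theta)+O(\delta^2),\\
w_n\cdot x'&=\delta^2\big(\lambda_nX+\nu_n-\bar\mu(\theta-\lambda_{n-1})\big)+O(\delta^3),\\
\Delta'&=Q_{n-1}+O(\delta).
\end{aligned}\tag{10}$$

The condition $g'\cdot u=0$ determines $\mu'$ through (9). In Lemma 3.1 we have $R=R_n+O(\delta)$, where $R_n=A_n/Q_n=(-1)^n$. Consequently

$$z'=(1+\delta\mu)w_n-\delta(\bar\mu+R_nE)w_{n-1}+O(\delta^2),\qquad D'=\Delta(1+O(\delta)).$$

Rescale $z'$ so that its coefficient of $w_n$ in the basis $w_{n+1},w_n,w_{n-1}$ is one. This changes $D'$ by a factor $1+O(\delta)$. After normalization the new state again has the form (8), with $G'=F'/(\delta\Delta')$ and $E'=\Delta'/(\delta D')$.

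The map of the seven variables thus extends analytically to $\delta=0$, where it is

$$\begin{aligned}
&X'=\frac{\lambda_nX+\nu_n-\bar\mu(\theta-\lambda_{n-1})}{X-\theta},\qquad \mu'=Q_n(Q_n\theta+\kappa_n),\qquad \bar\mu'=\mu,\\
&\theta'=\bar\mu+R_nE,\qquad \zeta'=0,\qquad E'=G/Q_n,\qquad G'=Q_n(X-\theta).
\end{aligned}\tag{11}$$

By the symmetry $S$, the map depends only on the parity of $n$, for every $\delta$. Substitution shows that Table 2 is an orbit of (11).

| $n$ | $X$ | $\theta$ | $E$ | $G$ | $\mu,\bar\mu,\zeta$ |
|---|---|---|---|---|---|
| even | $3$ | $-2$ | $20$ | $4$ | $0$ |
| odd | $28$ | $20$ | $2$ | $10$ | $0$ |

Table 2. The cycle at $\delta=0$.

**Stability in the scaled variables.** Linearize (11) about this orbit, marking perturbations by hats. We have

$$\hat\mu_{n+1}=Q_n^2\hat\theta_n,\qquad \hat E_{n+2}=Q_n^2(\hat X_n-\hat\theta_n).$$

After the first few steps, elimination gives

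$$\begin{array}{lll}
n\text{ even:}&5\hat X_{n+1}=-8\hat X_n+28\hat\theta_n+14\hat\theta_{n-2},\quad&\hat\theta_{n+3}=4\hat X_n,\\[2pt]
n\text{ odd:}&8\hat X_{n+1}=\frac32(2\hat\theta_n-\hat X_n),&4\hat\theta_{n+3}=2\hat\theta_n-\hat X_n .
\end{array}$$

Put $q_j=\hat\theta_{2j}$. The two odd equations give $\hat X_{2j}=\frac34q_{j+1}$. The even equations then give

$$\hat\theta_{2j+1}=3q_j,\qquad 5\hat X_{2j+1}=-6q_{j+1}+28q_j+14q_{j-1}.$$

Substituting these in the second odd equation yields

$$10q_{j+2}-3q_{j+1}-q_j+7q_{j-1}=0.$$

Let $P(\rho)=10\rho^3-3\rho^2-\rho+7$. Both critical points of $P$ lie in $(-\frac12,\frac12)$, where $P>4$, so $P$ has only one real root. Since $P(-1)<0<P(-0.7)$, that root has modulus between $0.7$ and $1$. The three moduli have product $0.7$, so the complex pair also lies inside the unit circle.

Every linearized solution therefore tends to zero, and the two-step Jacobian has spectral radius less than one. By the implicit function theorem the orbit persists for small $\delta$, within $O(\delta)$ of Table 2, and remains exponentially attracting. Together with (3) it defines the states $\sigma_n$.

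**Stability among all states.** Fix such a $\delta>0$ and take two model steps from any state near $\sigma_n$. The current point lies on its plane, and the last two gradients lie on their lines. By Lemma 3.1 the resulting state has the form (8). Its seven variables depend continuously on the initial state, and they determine the following full state continuously. Hence the orbit is stable, and attracts a full neighbourhood uniformly.

**The inequalities.** On the orbit $\mu,\bar\mu=O(\delta)$, so $g_n^*=v_n+O(\delta^2)$. Since $\mathbf 1\cdot v_n$ is $1$ or $8\delta$, (ii) follows.

Using $t_n\cdot x_n^*=0$ and $t_{n-1}\cdot x_n^*=O(\delta)$, we obtain

$$\begin{aligned}
(g_n^*-g_{n-1}^*)\cdot x_n^*&=\delta^2(\lambda_nX+\nu_n)+O(\delta^3),\\
(g_{n-1}^*-g_{n-2}^*)\cdot x_n^*&=\delta X+O(\delta^2).
\end{aligned}$$

The leading coefficients are $140$ or $24$ in the first line, and $3$ or $28$ in the second. All are positive. The rest of (i) follows from (7) and $x_n^*=Q_{n-1}N_n+O(\delta)$.

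Property (iii) follows from (9) and (10). In (iv), the left side is $O(\delta)$ and the right side is $\frac12Q_{n-1}+O(\delta)$. ∎

### 3.5. Proof for three variables

Fix $\delta$ as in Lemma 3.2. Let $a_1,\dots,a_{12}$ be the vectors $g_n^*\pm\epsilon t_n$ for $n=0,\dots,5$, and put

$$h(x)=\max_{i\le12}a_i\cdot x .$$

By (i) and (ii) we can fix $\epsilon>0$ so small that $\mathbf 1\cdot a_i>0$ for all $i$, and only the pair $g_n^*\pm\epsilon t_n$ attains the maximum at $x_n^*$.

**Lemma 3.3.** *There exist $\eta,c,F_0>0$ and a neighbourhood $\mathcal N$ of $\sigma_0$ with the following property. Let $V$ be differentiable wherever it is positive, let $V^+$ be convex, and suppose*

$$|V^+(\phi)-h^+(\phi)|\le\eta|\phi|\qquad\text{for }|\phi|\le1.\tag{12}$$

*Let $V(\phi^0)>0$, and let $(\phi^0,\nabla V(\phi^0),B_0)$ have scale at most $F_0$ and normalization in $\mathcal N$. Then every BFGS run on $V$ with tolerance $c$ stalls. Its iterates tend to zero geometrically, its gradients stay bounded away from zero, and (4) holds for $V$.*

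*Proof.* Choose compact neighbourhoods $\mathcal N_n$ of the six states so small that the following hold on them:

- the model step is continuous, and $h(x)>0$;
- properties (ii) and (iii) persist, and $h(x')<h(x)+\frac12g\cdot s$;
- near $x'$, the function $h$ is positive and is determined by the pair $g_{n+1}^*\pm\epsilon t_{n+1}$;
- $g'$ lies strictly between the vectors of that pair.

We claim that, as $\eta,c,F_0\to0$, a true step from $\mathcal N_n$ approaches the model step uniformly. By compactness it suffices to consider a sequence of cases whose normalized states converge to some $(x,g,B)\in\mathcal N_n$. By (12), the rescaled convex functions $V^+(F\,\cdot)/F$ converge to $h^+$ locally uniformly.

Along the limiting search line, $h^+$ has a positive minimum at the model point $x'$. Its one-sided slopes there are non-zero and of opposite signs. By convexity, the approximating functions are eventually positive on their whole search lines and attain their minima there. They are thus differentiable on these lines, and an acceptable step exists.

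Outside any fixed interval about the model step, their slopes are eventually bounded away from zero. Condition (2) makes the accepted slopes tend to zero. The accepted points therefore converge to $x'$.

The new gradients are bounded. Each of their cluster points is a subgradient of $h$ at $x'$, so it lies on $\ell_{n+1}$. By (2) it is also orthogonal to $s$, and so it equals the model gradient $g'$. The update (3) is continuous there because $\Delta'>0$. This proves the claim.

By Lemma 3.2 there are a compact neighbourhood $\mathcal N$ of $\sigma_0$ and a multiple $L$ of six with the following property. Model orbits from $\mathcal N$ stay in the interiors of the $\mathcal N_n$ and return to the interior of $\mathcal N$ after $L$ steps. By uniform continuity and the claim, true runs do the same once $\eta,c,F_0$ are small enough.

Each step more than halves the scale, so the scale remains below $F_0$ and the argument repeats indefinitely. The remaining assertions follow from (12) and the strict inequalities imposed on the $\mathcal N_n$. ∎

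*Proof of Theorem 3.1.* Put $a_{13}=(1+\epsilon')g_0^*$ and $\tilde h(x)=\max_{i\le13}a_i\cdot x$. Choose $\epsilon'>0$ so small that $|\tilde h(x)-h(x)|\le\frac12\eta|x|$ and $(x_0^*,a_{13},B_0^*)$ is interior to $\mathcal N$. Define

$$f_i(\phi)=a_i\cdot\phi\quad(i\le13),\qquad f_{14}(\phi)=-\mathbf 1\cdot\phi-2 .$$

All fourteen functions are negative at $-\mathbf 1/3$, which proves (*c*). The vectors $g_0^*,g_2^*,g_4^*$ lie in the convex hull of the $a_i$, form a basis, and sum to a positive multiple of $\mathbf 1$. Together with $-\mathbf 1$ they positively span $\mathbb R^3$, which proves (*b*).

On the unit ball $f_{14}<0$, so

$$\tilde h^+\le U^+\le13^{1/p}\,\tilde h^+.$$

Thus $V=U$ satisfies (12) for all large $p$.

On a small compact neighbourhood $W$ of $x_0^*$, the function $f_{13}$ is positive and strictly larger than $f_1,\dots,f_{12}$. Fix a small $F>0$. The formula $\nabla U=\sum_i(f_i^+/U)^{p-1}\nabla f_i$ shows that $\nabla U\to a_{13}$ uniformly on $FW$ as $p\to\infty$. Lemma 3.3 therefore applies, for all large $p$, to one fixed neighbourhood $\Omega$ of $(Fx_0^*,B_0^*/F)$. Runs are invariant under linear changes of variables, and such a change makes $B_0^*/F$ the identity.

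The statement about other updates is Dixon's (1972) equivalence. With an exact line search, a Broyden update between BFGS and DFP adds a non-negative multiple of $g_{n+1}g_{n+1}^T$ to (3). This changes neither $C_{n+1}$ nor the next search line, so the iterates are those of a BFGS run. ∎

### 3.6. Proof for two variables

*Proof of Theorem 3.2.* Suppose a run stalls, and move its limit to the origin. Near the origin, $U^+$ agrees with the positively homogeneous convex function formed from those $f_i$ which vanish there. After finitely many steps are discarded,

$$g_n\cdot\phi^n=U(\phi^n)>0,\qquad g_j\cdot\phi^n\le g_n\cdot\phi^n .\tag{13}$$

Let $-e$ satisfy the specifications strictly. Then $e\cdot\nabla f_i>0$ for each function which vanishes at the origin. Each $g_n$ is a non-negative combination of the gradients of these functions, with coefficients summing to between $1$ and $m$. Hence the $g_n$ are bounded, and $e\cdot g_n\ge\gamma$ for some $\gamma>0$.

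Exact line searches and the relation $B_{n+1}s_n=y_n$ make both $y_n$ and $g_{n+2}$ orthogonal to $s_{n+1}$. In two dimensions this gives $g_{n+2}=\tau_ny_n$ for a scalar $\tau_n$. Moreover,

$$0<g_{n+2}\cdot\phi^{n+2}=g_{n+2}\cdot\phi^{n+1}=\tau_n\,y_n\cdot\phi^{n+1},$$

so $\tau_n>0$ by (13).

It follows that $e\cdot(g_{n+1}-g_n)\ge\gamma/\tau_n$. Since the $g_n$ are bounded, $\sum1/\tau_n$ converges, and $\tau_n\to\infty$. But

$$\det(g_{n+1},g_{n+2})=\tau_n\det(g_n,g_{n+1}).$$

These determinants are non-zero, because $g_n\cdot s_n<0=g_{n+1}\cdot s_n$ and $g_{n+1}\ne0$. They are therefore unbounded, which contradicts the boundedness of the $g_n$. ∎

## 4. Example

The same cycle shows that Powell's convergence theorem cannot tolerate even one exceptional point.

**Theorem 4.1.** *There is a strongly convex semi-algebraic function on $\mathbb R^3$ which is twice continuously differentiable except at the origin, and whose minimizer is not the origin, with the following property. From a non-empty open set of pairs $(\phi^0,B_0)$, BFGS with exact or sufficiently accurate line searches converges to the origin. So does DFP with exact line searches.*

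*Proof.* The convex hull of $a_1,\dots,a_{13}$ has an interior point $\bar a$, because the differences of the $g_n^*$ span $\mathbb R^3$. For an integer $p\ge3$ let

$$V(\phi)=\bar a\cdot\phi+\Big(\sum_{i\le13}\big[((a_i-\bar a)\cdot\phi)^+\big]^p\Big)^{1/p}+\frac\eta4|\phi|^2 .$$

The sum is positive for $\phi\ne0$. Hence $V$ is strongly convex, semi-algebraic and of class $C^2$ away from the origin.

As $p\to\infty$, the first two terms together converge to $\tilde h$ uniformly on the unit sphere. For large $p$ this gives (12). It also gives $V(-t\mathbf 1)<0=V(0)$ for small $t>0$, since $\tilde h(-\mathbf 1)<0$.

Finally, $\nabla V$ is arbitrarily close to $a_{13}$ on $FW$ when $p$ is large and $F$ is small. Lemma 3.3 and Dixon's equivalence complete the proof. ∎

## 5. Conclusions

The exceptional points of the generalized least $p$th objective can attract quasi-Newton iterates even though no search line ever meets them. For large $p$ and accurate line searches, the first optimization can therefore give the wrong verdict on a linear problem from an open set of starting data. For linear problems and exact line searches, three is the least number of variables for which a stall is possible. Whether a stall can occur for $p=2$, or at a corner with linearly independent active gradients, is not decided here.

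## References

Asl, A., and Overton, M. L., 2021, *IMA J. numer. Analysis*, **41**, 1.

Charalambous, C., and Bandler, J. W., 1976, *Int. J. Systems Sci.*, **7**, 377.

Dai, Y.-H., 2002, *SIAM J. Optim.*, **13**, 693.

Dixon, L. C. W., 1972, *Math. Progm.*, **2**, 383.

Fletcher, R., 1970, *Comput. J.*, **13**, 317.

Guo, J., and Lewis, A. S., 2018, *SIAM J. Optim.*, **28**, 1301.

Lewis, A. S., and Overton, M. L., 2013, *Math. Progm.*, **141**, 135.

Lewis, A. S., and Zhang, S., 2015, *J. optim. Theory Applic.*, **165**, 151.

Mascarenhas, W. F., 2004, *Math. Progm.*, **99**, 49.

Powell, M. J. D., 1976, *SIAM–AMS Proc.*, **9**, 53; 1984, *Lecture Notes in Mathematics*, **1066**, 122.

Wolfe, P., 1975, *Math. Progm. Study*, **3**, 145.

Xie, Y., 2026, *BFGS on convex nonsmooth functions: convergence and failure*, arXiv:2611.39599.

Xie, Y., and Wächter, A., 2017, *On the convergence of BFGS on a class of piecewise linear non-smooth functions*, arXiv:1712.08571.

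Yu, J., Vishwanathan, S. V. N., Günter, S., and Schraudolph, N. N., 2010, *J. Mach. Learn. Res.*, **11**, 1145.
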